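# The curvature of a concave function under log-concave noise

Claude

*Autonomous unpublished manuscript*

### How smooth is the expected recourse function?

**Abstract**

We consider $Q(z)=\mathbf E\,v(z-\xi)$, where $v$ is concave and 1-Lipschitz on $\mathbb R^d$ and $\xi$ has a log-concave density with identity covariance matrix. The density may be discontinuous, and need have neither independent coordinates nor any symmetry. We show that the Hessian of $Q$ has Frobenius norm $O(\sqrt d)$. Our main result is that a single matrix of Frobenius norm $O(\sqrt d\log^2d)$, depending only on the density, dominates $-\nabla^2Q$ for all $v$ and $z$ simultaneously. Thus, orthogonally to $k-1$ fixed directions, the curvature is always $O(\sqrt{d/k}\,\log^2d)$. For each $k\le d/2$ we give a density for which the curvature can be $\Omega(\sqrt{(d/k)\log 2k})$, whichever $k-1$ directions are set aside.

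After a linear change of variables, the expected recourse function of a two-stage stochastic linear program with complete recourse and log-concave right hand side has this form. We obtain smoothness bounds for it that require no Lipschitz condition on the density.

## 1 Introduction

In this paper we study the second derivatives of functions of the form

$$Q(z)=\int_{\mathbb R^d}v(z-\xi)f(\xi)\,d\xi, \tag{1}$$

where $v$ is concave and Lipschitz, and $f$ is a log-concave probability density.

Dyer, Kannan and Stougie [5] meet such functions as objectives of two-stage stochastic programs. In order to sample from $f$, they assume that $\log f$ is $\theta$-Lipschitz on its support. Their Lemma 6.1 uses the same assumption to bound the Hessian of $Q$ by a multiple of $\theta^2$, as their Ball Walk algorithm requires.

That calculation does not account for a jump of $f$ at the boundary of its support. The uniform density on a square satisfies the assumption for every $\theta>0$, yet $Q$ is not affine when $v(z)=\min\{z_1,z_2\}$. Moreover, sampling is now known to need no Lipschitz condition [15]. This suggests asking how much smoothness follows from log-concavity alone, and in how many directions it can be poor.

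Normalise $v$ to be 1-Lipschitz and $f$ to have identity covariance. The standard estimate bounds the curvature of $Q$ in a unit direction $w$ by the total variation of $f$ in that direction (see [4, Lemma 11], and also [17]). The best general bound on this variation that we know in the literature is $O(d)$ (cf. [7]). In Section 4 we reduce it to $2\sqrt{d+1}$, and deduce that each Hessian of $Q$ has Frobenius norm $O(\sqrt d)$.

Each Hessian therefore has few large eigenvalues. Its eigenvectors depend on $v$ and $z$, however, and total variation does not show that any large subspace is good for all of them. For the uniform density on a cube, every subspace of dimension at least $d/2$ contains a direction with total variation of order $\sqrt d$.

Our main result, in Section 5, is that such subspaces always exist. Let $\beta_k(f)$ be the largest curvature, over all $v$ and $z$, along the best subspace of codimension less than $k$. With the examples of Section 6 we obtain, for $1\le k\le d/2$,

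$$c\sqrt{\frac dk\ln 2k}\ \le\ \sup_f\beta_k(f)\ \le\ C\sqrt{\frac dk}\,\ln^2d. \tag{2}$$

The supremum is over all log-concave densities with identity covariance. In particular, each of them smooths every concave Lipschitz function as well as a Gaussian does in the worst case, up to a factor $O(\log^2d)$, on a fixed subspace of dimension at least $0.99d$. We do not determine the exact power of the logarithm in (2). Section 7 returns to stochastic programming.

The proof bounds the Fisher information matrix of $f$ after Gaussian smoothing, and then sums over the scales of smoothing. The evolution equation we use for this is familiar from Eldan's stochastic localisation [6].

The other ingredient is an integration by parts, derived in Section 3 from the moment map of Cordero-Erausquin and Klartag [3]. It follows the method of Klartag [12] and Fathi [8]. Exploiting the symmetry of the third derivatives of a transport potential is an idea from recent work on the thin-shell, isoperimetric and slicing problems [1, 11, 14]. We believe that a calculation like our Lemma 3.1, for even densities, also occurs in recent work on the logarithmic Brunn–Minkowski conjecture. We have not been able to verify this, and claim no priority for that lemma.

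## 2 Curvature

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The positive semidefinite order is denoted by $\preceq$, and the derivative along $w$ by $\partial_w$. The letters $c,C$ stand for positive absolute constants, and $Z$ for a standard Gaussian vector.

**Assumptions A:**

1. $d\ge2$, and $\xi\in\mathbb R^d$ has a log-concave density $f$, with mean $0$ and covariance $I$;
2. $v:\mathbb R^d\to\mathbb R$ is concave and 1-Lipschitz.

We define the *curvature* of a density $f$ along $w$ by

$$\beta_f(w)=\sup_u\int f\,\partial_w^2u,$$

where $u$ ranges over smooth convex 1-Lipschitz functions with bounded Hessian. Equivalently, it is the least number such that

$$2Q(z)-Q(z+tw)-Q(z-tw)\le\beta_f(w)\,t^2 \tag{3}$$

for all $z$, $t$ and all $v$ satisfying A.2. To see this, mollify $-v(z-\cdot)$ and write a second difference as an average of second derivatives. The quantity in (2) is

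$$\beta_k(f)=\inf_{\operatorname{codim}F<k}\ \sup_{w\in F,\ \|w\|=1}\beta_f(w).$$

We will use the elementary fact that a density on $\mathbb R$ bounded by $a$ has variance at least $1/(12a^2)$, and the following known results.

**Theorem 2.1** *Lovász and Vempala [15]; Fradelizi, Madiman and Wang [9]*
*Under Assumption A.1,*

*(i) the density of $w\cdot\xi$ is at most $1$ for every unit vector $w$;*

*(ii) $f(x)\ge e^{-Cd}\sup f$ whenever $\|x\|\le1/9$;*

*(iii) $\operatorname{Var}\ln f(\xi)\le d$.*

**Theorem 2.2** *Hargé [10]; Ledoux [13]*
*Let $\zeta$ have mean $0$, and let its density be $e^{-\|z\|^2/2}$ times a log-concave function. Then $\mathbf E\phi(\zeta)\le\mathbf E\phi(Z)$ for every convex $\phi$. Also $\|u(\zeta)-\mathbf Eu(\zeta)\|_p\le C\sqrt p$ for every 1-Lipschitz $u$ and $p\ge2$.*

**Theorem 2.3** *Tropp [16]*
*If symmetric $d\times d$ matrices $S_j$ satisfy $\sum_jS_j^2\preceq I$, then $\Pr\{\|\sum_jZ_jS_j\|\ge s\}\le2de^{-s^2/2}$ for $s\ge0$.*

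## 3 A second order integration by parts

In this section $\mathbf E$ denotes integration against a probability density $e^{-V}$ on $\mathbb R^d$ with covariance $\Sigma$. We assume that $V$ is smooth, and that $H=\nabla^2V$ satisfies $\eta I\preceq H\preceq\eta^{-1}I$ for some $\eta>0$. We translate so that the mean is $0$.

For a vector field $X$ let $\delta X=\nabla V\cdot X-\operatorname{div}X$. Then $\mathbf E[g\,\delta X]=\mathbf E[\nabla g\cdot X]$ if $g$ or $X$ has compact support. On a matrix field, $\delta$ acts row by row. Since $\partial_l\delta X=\delta(\partial_lX)+(HX)_l$, we have

$$\mathbf E[\delta X\,\delta Y]=\mathbf E\sum_{j,l}\partial_lX_j\,\partial_jY_l+\mathbf E\,X^THY \tag{4}$$

if one of the fields has compact support, and also if both are constant.

**Theorem 3.1** *Existence [3], regularity [2], Hessian bound [8, 12]*
*There is a smooth convex $\psi$ such that $\nabla\psi$ is a diffeomorphism of $\mathbb R^d$ carrying the density $e^{-\psi}$ to $e^{-V}$, and $0\prec\nabla^2\psi\preceq\eta^{-1}I$.*

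Write $x=\nabla\psi(y)$ and $\tau(x)=\nabla^2\psi(y)$. The operator $D_i=\sum_j\tau_{ij}\partial_j$ is differentiation with respect to $y_i$. Hence the $D_i$ commute, and $D_j\tau_{kl}$ is symmetric in its three indices. Integration by parts against $e^{-\psi}$ gives $\mathbf E[x_ig]=\mathbf E[D_ig]$, which says that $\delta\tau=x$. Taking $g=\partial_iV$ and summing gives

$$\mathbf E\operatorname{tr}(H\tau)=d. \tag{5}$$

Finally, let $\mathcal Lu=\delta(\tau\nabla u)=x\cdot\nabla u-\operatorname{tr}(\tau\nabla^2u)$.

**Lemma 3.1** *Let $u\in C_c^\infty$, $U=\nabla^2u$ and $M=\tau U\tau$. Then $\delta\delta M=\mathcal L(\mathcal L-1)u$ and, for every vector $w$,*

$$\mathbf E\operatorname{tr}(HM\tau^{-1}M)\le\mathbf E(\delta\delta M-\partial_wV)^2.$$

PROOF. Put $X=\delta M$ and $r=(\mathcal L-1)u$. Using $\delta\tau=x$ and the symmetry of $D_j\tau_{kl}$,

$$X_i=(\tau Ux)_i-\sum_lD_l(\tau U)_{il}=(\tau Ux)_i-D_i\operatorname{tr}(\tau U)=D_ir.$$

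This proves the first claim. It also shows that the Jacobian of $X$ is $R\tau^{-1}$, where $R_{ij}=D_iD_jr$ is symmetric. Applying (4) to $X-w$ yields

$$\mathbf E\operatorname{tr}(R\tau^{-1}R\tau^{-1})\le\mathbf E(\delta X-\partial_wV)^2. \tag{6}$$

Let $P=\mathbf E\operatorname{tr}(HM\tau^{-1}M)$ and $N=U\tau$. We apply (4) to the $k$th rows of $N$ and $M$ and sum over $k$. We then do the same for $\tau$ and $N^2$. In both cases the term containing $H$ equals $P$. Integrating the left-hand sides by parts, we get

$$\mathbf E\operatorname{tr}(UR)=\mathbf EI_1+P,\qquad \mathbf E\operatorname{tr}(N^2)=\mathbf EI_2+P, \tag{7}$$

where

$$I_1=\sum_{j,k,l}\partial_lN_{kj}\,\partial_jM_{kl},\qquad I_2=\sum_{j,k,l}\partial_l\tau_{kj}\,\partial_j(N^2)_{kl}.$$

We claim that $2I_1\ge I_2$ at every point. Both expressions are unchanged by a linear change of variables $x\mapsto Ax$, under which $\tau\mapsto A\tau A^T$ and $U\mapsto A^{-T}UA^{-1}$. So we may assume that $\tau=I$ and $U=\operatorname{diag}(\lambda_k)$ at the given point.

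There, $a=\partial_j\partial_k\partial_lu$ and $b=\partial_j\tau_{kl}$ are both symmetric in $j,k,l$. Suppressing these indices,

$$I_1=\sum(a+\lambda_kb)\bigl(a+(\lambda_k+\lambda_l)b\bigr),\qquad I_2=\sum(a+\lambda_kb)(\lambda_k+\lambda_l)b.$$

Averaging over the interchange of $k$ and $l$ gives

$$2I_1-I_2=\sum(a+\lambda_kb)\bigl(2a+(\lambda_k+\lambda_l)b\bigr)=\tfrac12\sum\bigl(2a+(\lambda_k+\lambda_l)b\bigr)^2\ge0.$$

Now (7) implies

$$P\le\mathbf E\bigl[2\operatorname{tr}(UR)-\operatorname{tr}(U\tau U\tau)\bigr]\le\mathbf E\operatorname{tr}(R\tau^{-1}R\tau^{-1}),$$

where the second inequality comes from expanding $\|\tau^{1/2}U\tau^{1/2}-\tau^{-1/2}R\tau^{-1/2}\|_F^2\ge0$. Together with (6), this proves the lemma. □

**Lemma 3.2** *If $F\in L^2(e^{-V})$ is orthogonal to $\mathcal L(\mathcal L-1)u$ for all $u\in C_c^\infty$, then $F$ is affine.*

PROOF. By elliptic regularity $F$ is smooth, and $g=(\mathcal L-1)F$ satisfies $\mathcal Lg=0$. Write $|X|_\tau^2=X^T\tau X$. For smooth $h$ and $\phi\in C_c^\infty$, integration by parts gives

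$$\mathbf E|\nabla(\phi h)|_\tau^2=\mathbf E[\phi^2h\,\mathcal Lh]+\mathbf E\bigl[h^2|\nabla\phi|_\tau^2\bigr]. \tag{8}$$

Let $\chi(x)=\chi_1(x/n)$, where $\chi_1\in C_c^\infty$ takes values in $[0,1]$ and equals $1$ on the unit ball. As $\tau$ is bounded, $|\nabla\chi|_\tau\le K/n$ and $|\mathcal L\chi|\le K$, where $K$ denotes constants independent of $n$.

Taking $\phi=\chi^3$ and $h=g$ in (8) gives $\|\chi^3|\nabla g|_\tau\|_2\le(K/n)\|\chi^2g\|_2$. Therefore

$$\|\chi^2g\|_2^2=\mathbf E\bigl[F(\mathcal L-1)(\chi^4g)\bigr]\le K\|F\|_2\|\chi^2g\|_2.$$

Letting $n\to\infty$, we find first that $g\in L^2$, and then that $\nabla g=0$. After adding a constant to $F$ we may thus assume $\mathcal LF=F$.

Now (8), with $\phi=\chi$ and $h=F$, shows that $|\nabla F|_\tau\in L^2$. For $u=\chi F$ it follows that $(\mathcal L-1)u=F\mathcal L\chi-2\nabla\chi^T\tau\nabla F$ tends to $0$ in $L^2$. By the first claim of Lemma 3.1,

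$$\mathbf E\operatorname{tr}(U\tau U\tau)=\mathbf E[\mathcal Lu\cdot(\mathcal L-1)u]\to0.$$

Hence $\nabla^2F=0$. □

**Theorem 3.2** *For $V$ as above and any vector $w$, there is a sequence of smooth, compactly supported, symmetric matrix fields $M$ along which*

$$\limsup\mathbf E\operatorname{tr}(HM\tau^{-1}M)\le w^T\Sigma^{-1}w$$

*and, for every smooth $g\in L^2(e^{-V})$,*

$$\mathbf E\operatorname{tr}(M\nabla^2g)\to\mathbf E[g\,\partial_wV]-\operatorname{Cov}(g,\,w^T\Sigma^{-1}x).$$

PROOF. The function $\partial_wV-w^T\Sigma^{-1}x$ is orthogonal to all affine functions. By Lemma 3.2 it is an $L^2$ limit of functions $\delta\delta M$ of the form in Lemma 3.1. The inequality of that lemma gives the first claim. The identity $\mathbf E[g\,\delta\delta M]=\mathbf E\operatorname{tr}(M\nabla^2g)$ gives the second. □

## 4 One function at one point

Suppose, in Theorem 3.2, that $-H\preceq\nabla^2g\preceq H$. Then $\nabla^2g=H^{1/2}SH^{1/2}$ with $\|S\|\le1$, so

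$$\operatorname{tr}(M\nabla^2g)\le\|H^{1/2}\tau^{1/2}\|_F\,\|\tau^{-1/2}MH^{1/2}\|_F.$$

By (5) and the Cauchy–Schwarz inequality,

$$\mathbf E[g\,\partial_wV]\le\operatorname{Cov}(g,\,w^T\Sigma^{-1}x)+\sqrt{d\,w^T\Sigma^{-1}w}. \tag{9}$$

**Theorem 4.1** *Under Assumptions A, for every unit vector $w$ the distributional derivative $\partial_wf$ has total variation at most $2\sqrt{d+1}$. The function $Q$ in (1) has a Lipschitz gradient, and almost everywhere*

$$\|\nabla^2Q\|_F\le\sqrt{2\pi(d+1)}.$$

PROOF. Let $\Omega\subset\mathbb R^{d+1}$ be the closed epigraph of $-\ln f$, and give $\bar x=(\xi,s)$ the density $e^{-s}$ on $\Omega$. Then $\xi$ has density $f$, and $s+\ln f(\xi)$ is an independent exponential variable.

Let $\Sigma$ be the covariance of $\bar x$, and put $\bar w=\Sigma(w,0)=(w,b)$. Then $\bar w^T\Sigma^{-1}\bar w=1$. Also $|b|=|\operatorname{Cov}(w\cdot\xi,\ln f(\xi))|\le\sqrt d$, by Theorem 2.1(iii).

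Write $\Omega=\bigcap_{i\ge1}\{\ell_i\le0\}$ with $\ell_i$ affine. Choose a smooth convex function $\phi$ with bounded second derivative, zero on $(-\infty,0]$ and positive elsewhere. Define

$$U_p=\sum_{i\le p}\phi(p\ell_i),\qquad g_p=\sum_{i\le p}\operatorname{sgn}(\partial_{\bar w}\ell_i)\,\phi(p\ell_i),\qquad V_p=s+U_p+\frac{\|\bar x\|^2}p.$$

Let $\mathbf E_p$ refer to the density proportional to $e^{-V_p}$. It satisfies the conditions of Section 3, and $\pm\nabla^2g_p\preceq\nabla^2V_p$.

The convex functions $s+U_p/2$ increase to a function with compact sublevel sets. So, from some $p$ on, they grow at least linearly at infinity. By dominated convergence, the densities and their moments converge to those of $\bar x$. Since $|g_p|\le U_p$, we also get $\mathbf E_pg_p^2\to0$. Hence (9), in dimension $d+1$, gives

$$\limsup\mathbf E_p\partial_{\bar w}g_p\le\sqrt{d+1}.$$

Our choice of signs ensures that $|\partial_{\bar w}V_p|\le|b|+\partial_{\bar w}g_p+2|\bar w\cdot\bar x|/p$. Thus, for $h\in C_c^\infty(\mathbb R^d)$ with $|h|\le1$,

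$$\mathbf E\,\partial_wh(\xi)=\lim\mathbf E_p[h\,\partial_{\bar w}V_p]\le2\sqrt{d+1}.$$

This is the first claim.

For the second, recall that $\|a\|=\sqrt{\pi/2}\,\mathbf E|Z\cdot a|$. For any symmetric matrix $A$, the vector measure $A\nabla f$ therefore has total variation at most

$$\sqrt{\pi/2}\cdot2\sqrt{d+1}\;\mathbf E\|AZ\|\le\sqrt{2\pi(d+1)}\,\|A\|_F.$$

Finally, $\operatorname{tr}(A\nabla^2Q)=\sum_i\partial_iv*(A\nabla f)_i$ and $\|\nabla v\|\le1$. □

## 5 All functions at all points

Throughout this section we make Assumption A.1. Let $Y_t=\xi+B_t$, where $B$ is an independent standard Brownian motion. Denote the density of $Y_t$ by $f_t=e^{-V_t}$, and put

$$H_t=\nabla^2V_t,\qquad J_t=\mathbf EH_t(Y_t)=\mathbf E\,\nabla V_t(Y_t)\nabla V_t(Y_t)^T.$$

Thus $J_t$ is the Fisher information matrix of $Y_t$. We have $0\preceq H_t\preceq I/t$, because $f_t$ is log-concave and $H_t=I/t-\operatorname{Cov}(\xi\mid Y_t)/t^2$.

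We will apply Theorem 3.2 to the derivatives of $V_t$. For this we must control its third derivatives by its second derivatives.

**Lemma 5.1** *Let $0<t\le1$, $\eta=t/(2d)$ and $\rho=2\sqrt{\ln(2d/t)}$. Let $M_1,\dots,M_d$ be symmetric matrices, and let $P\succ0$ satisfy $\sum_jM_jP^{-1}M_j\preceq P$. Then, at every point,*

$$\sum_j\operatorname{tr}(M_j\,\partial_jH_t)\le\frac{4\rho}{\sqrt t}\operatorname{tr}\bigl(P(H_t+\eta I)\bigr).$$

PROOF. The heat equation gives $\partial_tV_t=\frac12\Delta V_t-\frac12\|\nabla V_t\|^2$. Differentiating twice, we find

$$(\partial_t-\tfrac12\Delta)(f_tH_t)=-f_tH_t^2.$$

We apply Duhamel's formula to $tf_tH_t$ and to $t^2f_tH_t$. The first has source $f_t(H_t-tH_t^2)\succeq0$, and the second tends uniformly to $0$ as $t\to0$. Writing $\mathbf E_y$ for expectation given $Y_t=y$, we obtain

$$\mathbf E_y[sH_s(Y_s)]\preceq tH_t(y)\quad(s<t),\qquad t^2H_t(y)=\int_0^t\mathbf E_yK_s\,ds,$$

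where $K_s=(2sH_s-s^2H_s^2)(Y_s)$. In particular $0\preceq K_s\preceq I$ and $\mathbf E_yK_s\preceq2tH_t(y)$.

Given $Y_t=y$, the density of $Y_s$ at $z$ is proportional to $f_s(z)\exp(-\|z-y\|^2/(2(t-s)))$. So $\zeta=(Y_s-\mathbf E_yY_s)/\sqrt{t-s}$ satisfies the hypothesis of Theorem 2.2. Differentiation in $y$ gives

$$t^2\partial_jH_t(y)=\int_0^t\frac{\mathbf E_y[\zeta_jK_s]}{\sqrt{t-s}}\,ds. \tag{10}$$

Let $\phi(\zeta)=\|\sum_j\zeta_jP^{-1/2}M_jP^{-1/2}\|$, so that $\sum_j\zeta_jM_j\preceq\phi(\zeta)P$. By Theorems 2.2 and 2.3,

$$\mathbf E_y(\phi(\zeta)-\rho)^+\le\mathbf E(\phi(Z)-\rho)^+\le2de^{-\rho^2/2}=t\eta.$$

Consequently

$$\mathbf E_y\sum_j\zeta_j\operatorname{tr}(M_jK_s)\le\rho\operatorname{tr}(P\,\mathbf E_yK_s)+t\eta\operatorname{tr}P\le2\rho t\operatorname{tr}\bigl(P(H_t+\eta I)\bigr).$$

Substituting in (10) completes the proof. □

**Theorem 5.1** *Under Assumption A.1, for $0<t\le1$,*

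$$\|J_t\|_F\le C\sqrt{\frac{d\ln(2d/t)}t}.$$

PROOF. Take $\eta,\rho$ as in Lemma 5.1. Let $e^{-V}$ be the density proportional to $f_t(y)e^{-\eta\|y\|^2/2}$, with expectation $\mathbf E'$, covariance $\Sigma$ and $H=\nabla^2V=H_t+\eta I$.

Since $\mathbf E\|Y_t\|^2\le2d$, the normalising constant lies in $[\frac12,1]$. By Theorem 2.1(i), the one-dimensional marginals of $e^{-V}$ have density at most $2$. Hence $\Sigma^{-1}\preceq48I$. Also

$$J:=\mathbf E'H\succeq\mathbf E\bigl[H_t(Y_t)(1-\tfrac\eta2\|Y_t\|^2)\bigr]\succeq J_t-\tfrac12I.$$

Let $A=J_t/\|J_t\|_F$. For each $j$, take the fields $M_j$ given by Theorem 3.2 for the $j$th column of $A$, and use $g=\partial_jV$. Summing over $j$,

$$\operatorname{tr}(AJ)-\operatorname{tr}(A\Sigma^{-1})=\lim\mathbf E'\sum_j\operatorname{tr}(M_j\,\partial_jH_t).$$

At each point we apply Lemma 5.1 with

$$P=\frac{\tau}{\sqrt d}+\sqrt d\sum_jM_j\tau^{-1}M_j.$$

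Its hypothesis holds because $P^{-1}\preceq\sqrt d\,\tau^{-1}$. By (5) and Theorem 3.2,

$$\limsup\mathbf E'\operatorname{tr}(PH)\le\sqrt d\,\bigl(1+\operatorname{tr}(A\Sigma^{-1}A)\bigr)\le49\sqrt d.$$

As $\operatorname{tr}A\le\sqrt d$, we conclude that $\|J_t\|_F=\operatorname{tr}(AJ_t)\le49\sqrt d+196\rho\sqrt{d/t}$. □

It remains to pass from Fisher information to curvature. We first show that very small scales may be ignored.

**Lemma 5.2** *Let $t_0=(9d)^{-3}$. Then $\beta_f(w)\le C\beta_{f_{t_0}}(w)$ for all $w$.*

PROOF. Let $a=1-1/(2d)$. For $\|z\|\le1/9$, log-concavity and Theorem 2.1(ii) give

$$f\Bigl(ax+\frac z{2d}\Bigr)\ge f(x)\Bigl(\frac{f(z)}{\sup f}\Bigr)^{1/(2d)}\ge cf(x).$$

By Markov's inequality, $z=2d\sqrt{t_0}\,Z$ has norm at most $1/9$ with probability at least $5/9$. Thus $f(x)\le Cf_{t_0}(ax)$ for all $x$.

If $u$ is convex and 1-Lipschitz, so is $\tilde u(y)=au(y/a)$. Since $\partial_w^2u\ge0$,

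$$\int f\,\partial_w^2u\le Ca^{1-d}\int f_{t_0}\,\partial_w^2\tilde u.$$

Finally, $a^{1-d}\le2$. □

**Lemma 5.3** *Let $t_i=2^it_0$. For every unit vector $w$,*

$$\beta_{f_{t_0}}(w)\le C\sqrt{\ln d}\,\Bigl(1+\sum_{i\ge0}\sqrt{t_i}\;w^TJ_{t_i}w\Bigr).$$

PROOF. Put $N_i=(\partial_w^2f_{t_i}/f_{t_i})(Y_{t_i})$. Differentiation commutes with convolution, so $\mathbf E[N_i\mid Y_{t_{i+1}}]=N_{i+1}$.

We have $\partial_w^2f_t/f_t=(\partial_wV_t)^2-w^TH_tw$, a difference of two nonnegative functions with mean $w^TJ_tw$. Also, $N_i$ is the conditional expectation of $((w\cdot B_{t_i})^2-t_i)/t_i^2$ given $Y_{t_i}$. Therefore

$$\|N_i\|_1\le2w^TJ_{t_i}w,\qquad\|N_i\|_2\le\sqrt2/t_i.$$

Let $p=\ln(1/t_0)$ and $p'=p/(p-1)$. Interpolation gives

$$\|N_i\|_{p'}\le\|N_i\|_1^{1-2/p}\|N_i\|_2^{2/p}\le e\bigl(\|N_i\|_1+\sqrt{t_0}\,\|N_i\|_2\bigr). \tag{11}$$

Take $u$ as in the definition of curvature, and let $u_i=\mathbf E[u(Y_{t_0})\mid Y_{t_i}]$. We apply Theorem 2.2 to the conditional law of $Y_{t_0}$, rescaled as in Lemma 5.1. This gives $\|u_0-u_i\|_p\le C\sqrt{pt_i}$, and hence $\|u_i-u_{i+1}\|_p\le C\sqrt{pt_i}$.

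Since $|\mathbf E[u_iN_i]|\le\|u_0\|_2\|N_i\|_2\to0$, telescoping yields

$$\int f_{t_0}\,\partial_w^2u=\mathbf E[u_0N_0]=\sum_{i\ge0}\mathbf E[(u_i-u_{i+1})N_i]\le C\sqrt p\sum_{i\ge0}\sqrt{t_i}\,\|N_i\|_{p'}.$$

Now use (11) and $\sum_i\sqrt{t_0/t_i}<4$. □

We can now prove the main result.

**Theorem 5.2** *Under Assumption A.1 there is a positive definite matrix $\Lambda$, depending only on $f$, such that*

$$\beta_f(w)\le w^T\Lambda w\ \text{ for all }w,\qquad\|\Lambda\|_F\le C\sqrt d\,\ln^2d.$$

*Hence $Q(z)+\frac12z^T\Lambda z$ is convex for every $v$ satisfying A.2, and $\beta_k(f)\le C\sqrt{d/k}\,\ln^2d$ for $1\le k\le d$.*

PROOF. By Lemmas 5.2 and 5.3 we may take

$$\Lambda=C\sqrt{\ln d}\,\Bigl(I+\sum_{i\ge0}\sqrt{t_i}\,J_{t_i}\Bigr).$$

There are $O(\ln d)$ terms with $t_i\le1$. Each has Frobenius norm $O(\sqrt{d\ln d})$, by Theorem 5.1. The remaining terms contribute $O(\sqrt d)$ in total, since $J_t\preceq I/t$.

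Convexity follows from (3). For the last claim, the $k$th largest eigenvalue of $\Lambda$ is at most $\|\Lambda\|_F/\sqrt k$, so we use the orthogonal complement of the first $k-1$ eigenvectors. □

Symmetry can identify the good directions.

**Corollary 5.1** *Assume A.1. Suppose a compact group of orthogonal maps preserves $f$ and acts irreducibly on a $k$-dimensional subspace $F$. Then $\beta_f(w)\le C\sqrt{d/k}\,\ln^2d$ for every unit vector $w\in F$.*

PROOF. Let $O$ be a uniformly random element of the group. By irreducibility, $\mathbf E(Ow)(Ow)^T$ is $1/k$ times the projection onto $F$. So $\beta_f(w)=\mathbf E\beta_f(Ow)\le\|\Lambda\|_F/\sqrt k$. □

For example, the normalised uniform density on a simplex, or on the polytope of doubly stochastic matrices, has curvature $O(\log^2d)$ in every unit direction. If $\xi$ satisfies A.1 and has exchangeable coordinates, the same bound holds in all directions orthogonal to $(1,\dots,1)$.

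## 6 A lower bound

We now show that the factor $\sqrt{d/k}$ is necessary, and that the logarithm cannot be removed entirely. The densities used are log-linear on their support, so they satisfy the Lipschitz condition of [5].

**Theorem 6.1** *For $1\le k\le d/2$ there is a density satisfying A.1 with $\beta_k(f)\ge c\sqrt{(d/k)\ln2k}$.*

PROOF. Let $m=\lfloor d/(2k)\rfloor$. Give $(s,z)\in\mathbb R\times\mathbb R^{m-1}$ the density proportional to $e^{-s}$ on the cone $s\ge\|z\|$. The slack $s-\|z\|$ is a standard exponential variable. Also $s$ and $\|z\|$ have Gamma distributions with parameters $m$ and $m-1$ (if $m=1$, then $z$ is absent). It follows that $(s-m,z)/\sqrt m$ has mean $0$ and covariance $I$.

Let $\xi$ consist of $2k$ independent blocks of this kind, completed by independent centred exponential coordinates. The slacks $\sigma_1,\dots,\sigma_{2k}$ are concave functions of $\xi$, and the map $\xi\mapsto\sigma$ is $\sqrt{2m}$-Lipschitz.

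Let $F$ have codimension less than $k$. It meets the span of the $2k$ cone axes in a subspace of dimension at least $k+1$. Let $w$ be a vertex of the intersection of that subspace with $[-1,1]^{2k}$. At least $k+1$ coordinates of $w$ equal $\pm1$. Changing the sign of $w$ if necessary, there is a set $\mathcal I$ of $n>k/2$ blocks on which $w_i=1$. In particular $\|w\|^2\le4n$.

Let $S_r$ be the sum of the $r$ smallest of the $\sigma_i$, $i\in\mathcal I$. This is a concave function of $\xi$. By the memoryless property, it is a linear combination of independent standard exponential variables with coefficients

$$\frac{r-i+1}{n-i+1}\le\frac rn\qquad(i=1,\dots,r).$$

So its variance is at most $r^3/n^2$. Hence its density has a point of continuity $c_r$ at which it is at least $n/(4r^{3/2})$.

Let $r$ run over the $h=1+\lfloor\log_4n\rfloor$ powers of $4$ not exceeding $n$, and define the concave function

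$$g(\xi)=\sum_rr^{-1/2}\min\{0,S_r-c_r\}.$$

With respect to $\sigma$, the gradient of each summand is almost everywhere either zero or $r^{-1/2}$ times the indicator of an $r$-element set. For $r=4^i$ and $r=4^j$ these gradients have inner product at most $2^{-|i-j|}$. Their sum thus has squared norm at most $3h$, and $g$ is $\sqrt{6mh}$-Lipschitz in $\xi$.

Replacing $\xi$ by $\xi+tw$ adds $tr\sqrt m$ to $S_r$. Therefore

$$-\frac{d^2}{dt^2}\mathbf Eg(\xi+tw)\Big|_{t=0}\ge\sum_rr^{-1/2}\cdot r^2m\cdot\frac n{4r^{3/2}}=\frac{hmn}4.$$

Using $v(x)=g(-x)/\sqrt{6mh}$ in (3), we get $\beta_f(w/\|w\|)\ge\sqrt{mh}/40$. Since $m\ge d/(4k)$ and $h\ge c\ln2k$, the theorem follows. □

Taking $k=1$ shows that Theorem 4.1 has the right order. Taking $k=\lfloor d/2\rfloor$ shows that the matrix in Theorem 5.2 may need Frobenius norm $\Omega(\sqrt{d\log d})$.

## 7 Two-stage stochastic programming

The recourse problem of [5] maximises $px+\mathcal Q(x)$ over a polytope in $\mathbb R^n$, where

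$$\mathcal Q(x)=\mathbf E\,v(Tx-\xi),\qquad v(z)=\max\{qy\mid Wy\le z\}.$$

**Assumptions B:**

1. $v$ is finite everywhere, so that $\Pi=\{\pi\ge0\mid W^T\pi=q\}$ is a nonempty polytope;
2. $\xi$ has a log-concave density on $\mathbb R^d$, $d\ge2$, with covariance $\Sigma$;
3. $\Sigma^{1/2}\Pi$ is contained in some ball of radius $L$.

**Theorem 7.1** *Under Assumptions B, let $\hat T=\Sigma^{-1/2}T$. Then $\nabla\mathcal Q$ is Lipschitz with constant*

$$\nu=\sqrt{2\pi(d+1)}\;L\|\hat T\|^2.$$

*For $1\le k\le d$ there is a subspace $F\subseteq\mathbb R^n$ of codimension less than $k$, depending only on $T$ and the law of $\xi$, such that for all $x\in\mathbb R^n$ and $h\in F$,*

$$\mathcal Q(x+h)\ge\mathcal Q(x)+\nabla\mathcal Q(x)\cdot h-CL\sqrt{d/k}\,\ln^2d\;\|\hat Th\|^2.$$

PROOF. By duality, $v(z)=\min_{\pi\in\Pi}\pi\cdot z$. Hence $z\mapsto v(\Sigma^{1/2}z-\mathbf E\xi)$ differs by a linear function from a concave $L$-Lipschitz function. Apply Theorems 4.1 and 5.2 to $\Sigma^{-1/2}(\xi-\mathbf E\xi)$ and substitute $z=\hat Tx$. For $F$, take the inverse image under $\hat T$ of the subspace found in Theorem 5.2. □

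The analysis of the Ball Walk uses its Hessian bound only in a second order Taylor inequality, which also holds for functions with Lipschitz gradient. So this value of $\nu$ can replace the one in [5, Lemma 6.1], for every log-concave density. The subspace $F$ is the same for all recourse matrices $W$ and cost vectors $q$.

Theorem 6.1 concerns general concave functions. We do not claim that it is attained by the linear programs of this section, in which every row is random.

## 8 Postlude

We have determined, up to logarithmic factors, how many directions of large curvature log-concave noise can leave in concave Lipschitz functions. We expect the lower bound in (2) to be the true order. Our upper bound loses factors in Lemma 5.1, in the use of Hölder's inequality in Lemma 5.3, and in adding the contributions of the different scales. It would also be useful to compute the matrix $\Lambda$ efficiently, since it could serve as one fixed preconditioner for all recourse problems that share a distribution.
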